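# Learning Short Edges in Mixed Latent Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixed latent tree model has binary latent variables and leaves that are binary or conditionally Gaussian. The available guarantees ask for order $f^{-2}$ samples to find an internal edge of length $f$, and this order is necessary for noisy binary leaves. We ask whether Gaussian leaves can lower the exponent, and show that they can. For arbitrary leaf distributions and a fixed number of leaves, we determine up to constants the Hellinger distance from a model to all models that lack a given edge. We give an algorithm that attains the resulting sample size up to logarithmic factors without knowing the parameters. For mixed models, the optimal exponent is the value of a flow problem whose costs are set by the conditional variances. Every exponent in $(1,2]$ occurs, whereas procedures based on sample moments of bounded degree cannot improve on $2$.

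**Keywords:** Hellinger distance, Information distance, Mixed latent tree, Network flow, Sample complexity

## 1. Introduction

Latent tree models explain the dependence among observed variables by a hierarchy of hidden ones. Their structure is commonly learned from an additive information distance or from quartet tests (Pearl and Tarsi, 1986; Choi et al., 2011; Anandkumar et al., 2011). Zhou et al. (2020) introduced mixed latent tree models and showed that the correlation distance is additive for them. Their sample bound grows like $f^{-2}$, where $f$ is the shortest internal edge length. In their simulations, trees with continuous leaves were easier to recover than trees with binary leaves, although the bound has the same order for both.

For discrete leaves, the cost of a short edge is well understood. With finitely many states and fixed noise at the leaves, order $f^{-2}$ samples are necessary (Steel and Székely, 2002; Fischer and Steel, 2009; Martyn and Steel, 2012). In the random cluster model, which has infinitely many states, the order is $f^{-1}$ (Mossel and Steel, 2004). Steel and Leuenberger (2017) compared a quartet with a star in both settings.

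Intermediate rates are known in sparse mixture detection. Detecting a fraction $f$ of $N(0,r)$ observations among $N(0,1)$ observations, with $r>1$, takes $f^{-\min\{2,\,r/(r-1)\}+o(1)}$ samples (Cai et al., 2011; Cai and Wu, 2014). Mossel and Roch (2017) connected sparse detection with trees. They obtained intermediate rates for the number of genes in distance-based species tree estimation, when each gene grows longer as $f\to0$. These are the closest results that we know.

In this paper we ask whether continuous leaves can change the rate for a short edge when the leaf distributions are fixed and each latent variable carries only one bit. We make three contributions. Firstly, we identify one quantity that governs the detectability of each edge, for arbitrary leaf distributions, and give an algorithm that nearly attains it. Secondly, we compute its exponent for mixed models. For example, suppose that two Gaussian leaves are attached to opposite ends of the edge, both have variance ratio $r$, and their larger variances occur in opposite latent states. In a quartet whose other leaves are binary, the optimal sample size is then

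$$f^{-\min\{2,\;(r+1)/(r-1)\}+o(1)} ,$$

so the inverse-square law fails exactly when $r>3$. Thirdly, we prove that sample correlations, and sample moments of any fixed degree, cannot give this gain.

Section 2 fixes the notation. Section 3 gives the general characterization and the algorithm. Section 4 computes the exponents, and Section 5 works out examples. The proofs are in the appendices.

## 2. Preliminaries

Let $T$ be a tree with leaf set $\mathbf V$, where $m=|\mathbf V|$, and with internal nodes $\mathbf H$. The neighbor of a leaf $v$ is $pa(v)$. In a *latent tree model*, $Z=(Z_h)_{h\in\mathbf H}$ is a $\{0,1\}$-valued Markov chain on the internal nodes. Given $Z$, the real variables $X_v$, $v\in\mathbf V$, are independent with *leaf laws* $G_{v|Z_{pa(v)}}$. The model is *mixed* if every leaf is binary or has Gaussian laws $G_{v|z}=N(\mu_{v|z},\sigma^2_{v|z})$. We observe $n$ independent copies of $X=(X_v)_{v\in\mathbf V}$.

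We write $P\varphi$ for the mean of $\varphi$ under $P$, and $P_n$ for the empirical distribution. The total variation distance is $\mathrm{TV}$, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Distances between models refer to the laws of $X$.

Deleting an internal edge $e$ divides the leaves into a *split* $\mathbf A|\mathbf B$. The edge *separates* the quartets $aa'|bb'$ with distinct $a,a'\in\mathbf A$ and distinct $b,b'\in\mathbf B$. A tree *displays* a quartet if one of its edges separates it. A tree has the split $\mathbf A|\mathbf B$ if and only if it displays all these quartets, since both conditions say that $\mathbf A$ and $\mathbf B$ span disjoint subtrees.

We assume that the true model satisfies the following conditions for some $\kappa\in(0,1/2]$.

**(A1)** For all $g,h\in\mathbf H$, we have $\kappa\le P(Z_h=1)\le1-\kappa$ and $\mathrm{Corr}(Z_g,Z_h)\ge\kappa$.

**(A2)** Every internal node has degree at least three.

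**(A3)** For every leaf, $\mathrm{TV}(G_{v|0},G_{v|1})\ge\kappa$.

The sign in (A1) only fixes the labels of the latent states. Conditions (A1) and (A3) exclude long paths and uninformative leaves, much as the covariance bound $c_{min}$ does in Zhou et al. (2020). Edges may be arbitrarily short.

For an internal edge $e=(g,h)$, let $\rho_e=\mathrm{Corr}(Z_g,Z_h)$, and let $d_e=-\log\rho_e$ be its length. Put $F_e=\{Z_g\ne Z_h\}$ and $p_e=P(F_e)$. The regression slope of $Z_h$ on $Z_g$ is $1-P(Z_h=1|Z_g=0)-P(Z_h=0|Z_g=1)$. Since $\rho_e$ is the geometric mean of this slope and the reverse one,

$$p_e\le1-\rho_e\le p_e/\kappa. \tag{1}$$

The first inequality needs only $\rho_e>0$. It follows that $p_e\le d_e\le p_e/\kappa^2$.

## 3. Structural Learning with Short Edges

This section defines the information that one observation carries about an edge. We then describe an algorithm that extracts it and bound the sample size that the algorithm needs.

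### 3.1 Edge Information

For $\mathbf U\subseteq\mathbf V$, define

$$I_e(\mathbf U)=\mathrm E\big[P(F_e\mid X_{\mathbf U})^2\big],\qquad I_e=I_e(\mathbf V).$$

We have $p_e^2\le I_e(\mathbf U)\le I_e\le p_e$. The lower end is reached when the leaves say nothing about a change of state on $e$, and the upper end when they reveal it.

Let $\mathcal N_e$ be the set of all latent tree models on $\mathbf V$ whose tree lacks the split of $e$. These models may have any tree, parameters and leaf laws, and need not satisfy (A1)–(A3). One of them is $P^e=P(\,\cdot\mid F_e^c)$. It factorizes over the tree with $e$ contracted and has the same leaf laws as $P$.

**Theorem 1** *Let $P$ be a latent tree model satisfying (A1)–(A3), with arbitrary leaf laws. There is $c>0$, depending only on $m$ and $\kappa$, such that every internal edge satisfies*

$$c\,I_e\;\le\;\inf_{Q\in\mathcal N_e}H^2(P,Q)\;\le\;2I_e/\kappa .$$

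*Moreover, $\mathrm{TV}\big(P^{\otimes n},(P^e)^{\otimes n}\big)^2\le nI_e/\kappa$.*

Thus no procedure can reliably detect $e$ from $o(1/I_e)$ samples. The upper bounds follow the idea of conditioning on no change along $e$, used by Fischer and Steel (2009). The main assertion is the lower bound. It says that changing the whole tree and all the leaf laws hides the edge no better, up to a constant, than contracting it.

### 3.2 Structural Learning Algorithm

Multiplying the distribution by a product of functions of single leaves preserves the tree but changes its edge lengths. A suitable product can stretch a short edge, at the price of using fewer observations. Our algorithm searches for such a product.

A *window* consists of a set $\mathbf U\subseteq\mathbf V$ and, for each $v\in\mathbf U$, Borel sets $R_v,B_v$ and a number $\lambda_v\in(0,1]$. It defines weights and scores

$$w_v=1_{R_v}(X_v)+\lambda_v,\qquad w=\prod_{v\in\mathbf U}w_v,\qquad Y_v=\frac{\lambda_v1_{B_v}(X_v)}{w_v}\in[0,1].$$

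For any distribution $Q$, let $dQ^w=w\,dQ/Qw$. For a quartet $q=aa'|bb'$ in $\mathbf U$, put

$$\Delta_q(Q^w)=|C_{aa'}C_{bb'}|-\max\{|C_{ab}C_{a'b'}|,\,|C_{ab'}C_{a'b}|\},$$

where $C_{uv}$ is the covariance of $Y_u$ and $Y_v$ under $Q^w$. This is the usual four-point comparison, applied after reweighting. The search over windows is analogous to the search over thresholds in higher criticism (Donoho and Jin, 2004).

---

**Algorithm 1: Reweighted Quartet Learning (*RQL*)**

**Input:** The sample, an integer $k\ge0$ and a level $\eta\in(0,1)$.

1. Set $j=k+4$ and
$$\varepsilon=2^{1+j/2}\sqrt{\frac{j\log\big(m(2n+1)^2\big)+\log(8/\eta)}{n}} .$$
2. Consider all windows with $|\mathbf U|\le j$, with intervals $R_v,B_v$, and with each $\lambda_v$ a power of two in $[1/n,1]$. Accept a quartet $q$ if some such window has $\sqrt{P_nw}\;\Delta_q(P_n^w)>12\varepsilon$.
3. If two different quartets on the same four leaves are accepted, return the star. Otherwise return the tree whose internal splits are those for which all quartets are accepted.

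---

Step 3 is the $Q^*$ construction, which always gives a tree and takes time $O(m^4)$ (Berry and Gascuel, 2000). An interval matters only through the sample points it contains. Hence the running time is $(mn)^{O(k+1)}$.

### 3.3 Finite Sample Bound

**Theorem 2** *Let $P$ be a mixed latent tree model satisfying (A1)–(A3), and let $n\ge3$. There is a constant $C$, depending only on $k$ and $\kappa$, such that the following holds with probability at least $1-\eta$. Every split returned by RQL is a split of $T$, and RQL returns the split of every internal edge $e$ with*

$$n\max_{|\mathbf U|\le k}I_e(\mathbf U)\;\ge\;C(\log n)^k\log(mn/\eta). \tag{2}$$

If (2) holds for all internal edges, the tree is recovered exactly. For fixed $m$ and $k=m$, the bound matches Theorem 1 up to logarithmic factors, for each edge of each model. For fixed $k$, the right side depends on the size of the tree only through $\log m$.

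## 4. Sample Size Exponents for Mixed Latent Tree Models

We now evaluate $I_e$ and compare it with what moments can achieve. Throughout this section the tree, the mixed leaf laws and $\kappa$ are fixed. Each binary leaf takes both values with positive probability in both latent states.

### 4.1 Flow Representation of the Exponent

Let the law of $Z$ depend on $f\to0$. Assume that every internal edge $e=(g,h)$ has a number $\ell_e\ge0$ such that both $P(Z_g=0,Z_h=1)$ and $P(Z_g=1,Z_h=0)$ are $f^{\ell_e+o(1)}$. By (1), $d_e=f^{\ell_e+o(1)}$.

For $s=0,1$, let $\mathbf V_s$ be the set of Gaussian leaves with $\sigma^2_{v|s}>\sigma^2_{v|1-s}$. The *cost* of $v\in\mathbf V_s$ is

$$\omega_v=\frac{\sigma^2_{v|1-s}}{\sigma^2_{v|s}-\sigma^2_{v|1-s}} .$$

An *$e$-flow* chooses one side of $e$. It sends an amount $y_{uv}\ge0$ along the path from each $u\in\mathbf V_0$ on that side to each $v\in\mathbf V_1$ on the other side. The total amount through each internal edge $e'$, including $e$, must be at most $\ell_{e'}$. Define

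$$\alpha_e=2\ell_e-\max_{e\text{-flows }y}\ \sum_{u,v}(1-\omega_u-\omega_v)\,y_{uv}. \tag{3}$$

**Theorem 3** *We have $I_e=f^{\alpha_e+o(1)}$. Also $I_e(\mathbf U)=f^{\alpha_e+o(1)}$ when $\mathbf U$ is the set of leaves used by an optimal $e$-flow.*

Fix $\delta>0$. By Theorem 1, no test distinguishes $P$ from $P^e$ with non-vanishing advantage when $n\le f^{-\alpha_e+\delta}$. By Theorem 2, RQL with $k\ge|\mathbf U|$ and $\eta=1/n$ finds $e$ with probability tending to one when $n\ge f^{-\alpha_e-\delta}$. So $\alpha_e$ is the optimal exponent. It does not depend on the Gaussian means.

**Corollary 1** *Suppose that every $\ell_{e'}$ is $0$ or $1$, and call $e'$ short if $\ell_{e'}=1$. A short edge $e$ has*

$$\alpha_e=\min\Big\{2,\ 1+\min_{u,v}(\omega_u+\omega_v)\Big\}.$$

*The inner minimum is over pairs $u\in\mathbf V_0$, $v\in\mathbf V_1$ whose path contains $e$ and has only short internal edges, and is infinite if there is no such pair. RQL attains this exponent with $k=2$.*

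Indeed, only these pairs can carry flow, and the total is at most $1$. It is optimal to send either nothing or one unit between the cheapest pair.

### 4.2 Limits of Moment Methods

**Theorem 4** *Fix $D\ge1$, and let $S_n$ be the vector of all joint sample moments of degree at most $D$. For every law of $Z$ satisfying (A1), the total variation distance between the laws of $S_n$ under $P$ and under $P^e$ is at most $C\sqrt n\,d_e$. The constant depends only on the tree, the leaf laws, $\kappa$ and $D$.*

Any function of the sample correlations therefore needs order $d_e^{-2}$ samples to distinguish $P$ from $P^e$. This includes the *SLLT* algorithm of Zhou et al. (2020), and the same limit applies to decompositions of polynomial moment tensors. All these methods lose a power of $1/f$ whenever $\alpha_e<2\ell_e$.

## 5. Examples

The values below are computed from (3). First take the quartet $aa'|bb'$ with $\ell_e=1$, where $a,b$ are Gaussian and $a',b'$ are binary.

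**Table 1:** Optimal exponents for a quartet.

| $(\sigma^2_{a\mid0},\sigma^2_{a\mid1})$ | $(\sigma^2_{b\mid0},\sigma^2_{b\mid1})$ | $\alpha_e$ |
|---|---|---|
| $(1,1)$ | $(1,1)$ | $2$ |
| $(100,1)$ | $(100,1)$ | $2$ |
| $(3,1)$ | $(1,3)$ | $2$ |
| $(5,1)$ | $(1,5)$ | $3/2$ |
| $(9,1)$ | $(1,9)$ | $5/4$ |

To see the mechanism in the fourth row, let $t^2=\frac52\log(1/f)$ and ignore factors $f^{o(1)}$. A Gaussian leaf exceeds $t$ with probability $f^{1/4}$ in its wide state and $f^{5/4}$ in its narrow state. Without a change on $e$, one leaf is wide and the other narrow, so both exceed $t$ with probability $f^{3/2}$. A change makes both wide and contributes $f\cdot f^{1/4}\cdot f^{1/4}=f^{3/2}$. Among the $nf^{3/2}$ observations in this corner, changes on $e$ are no longer rare.

Interchanging the positions of $a'$ and $b'$ gives another resolved tree with the same $\alpha_e$ and the same $P^e$. Hence the lower bound also holds for choosing between two resolved trees with known parameters.

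Next take a central edge $e$ with $\ell_e=2$. Let its four neighboring edges have $\ell=1$, each ending in a sibling pair with one binary and one Gaussian leaf. Give the Gaussian leaves variances $(5,1)$ on one side of $e$ and $(1,5)$ on the other. A single pair can carry only one unit of flow. The optimum uses all four Gaussian leaves and gives $\alpha_e=3$. If the neighboring edges instead have constant length, then $\alpha_e=4$.

## 6. Discussion and Conclusion

Gaussian leaves can make a short edge polynomially easier to learn. By (3), this happens exactly when a path through the edge, with $\ell>0$ on all its internal edges, joins leaves $u\in\mathbf V_0$ and $v\in\mathbf V_1$ with $\omega_u+\omega_v<1$. This gain is distinct from the one in the simulations of Zhou et al. (2020), because their algorithm is subject to Theorem 4.

Our constants deteriorate quickly with $m$ in Theorem 1 and with $k$ in Theorem 2. The exhaustive search in RQL is meant to establish the rate and has not been tuned for practice. The exponents also depend on the Gaussian tails being correct. The guarantee against false splits holds for arbitrary leaf laws, as its proof shows.

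## Appendix A. Proof of Theorem 1

Constants $c,C>0$ may change from line to line, and $\asymp$ denotes equality up to such constants. For a rectangle $R=\prod_{v\in\mathbf U}R_v$, identified with the event $\{X_{\mathbf U}\in R\}$, put

$$J(R)=P(F_e\cap R)^2/P(R),$$

with $0/0=0$. A *box* is a rectangle whose sides are intervals.

**Lemma 1** *Let $Q$ be any latent tree model, and fix a window.*

*(i) $Q^w$ is a latent tree model on the same tree. If this tree does not display $q$, then $\Delta_q(Q^w)\le0$.*

*(ii) If an edge $e$ separates $q=aa'|bb'$ and has correlation $\tilde\rho_e$ under $Q^w$, then $\Delta_q(Q^w)\ge|C_{aa'}C_{bb'}|(1-\tilde\rho_e^2)$.*

*(iii) If the means of all $Y_u$ and all $Y_uY_v$, $u\ne v$, under two distributions differ by at most $\delta$, then their values of $\Delta_q$ differ by at most $3\delta$.*

**Proof** A product weight preserves the factorization over the tree. Every function of a binary variable is affine, so successive conditioning along a path gives

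$$C_{uv}=\tau_u\tau_v\prod_{e'}\tilde\rho_{e'} . \tag{4}$$

The product is over the internal edges between $u$ and $v$, and a correlation with a constant variable is taken to be zero. The factor $\tau_v$ is the standard deviation of $Z_{pa(v)}$ times the difference of the two conditional means of $Y_v$, all under $Q^w$. This is the calculation behind Theorem 1 of Zhou et al. (2020).

If the four leaves span a star, (4) makes the three products in $\Delta_q$ equal. Otherwise one pairing is displayed. Each of the other two products equals the displayed one times $\prod\tilde\rho_{e'}^2$, taken over the separating edges. This proves (i) and (ii).

In (iii), the covariances differ by at most $3\delta$ and have absolute value at most $1/4$. So each product changes by at most $3\delta/2$. ■

**The network of a rectangle.** We use the classical representation of binary configurations by cuts (Greig et al., 1989). Consider a model satisfying (A1), with leaf set $\mathbf U$, and a rectangle with $P(R)>0$. Constants here depend only on $\kappa$ and the number of nodes.

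For adjacent latent nodes, put $\gamma_{gh}=-\log P(Z_g=0,Z_h=1)$. Root the tree. By (A1), the root probabilities and the probabilities of keeping a state along an edge lie in $[\kappa,1]$. A transition probability for a change is within a factor $1/\kappa$ of the corresponding joint probability. Hence

$$P(Z=z)\asymp\exp(-\Gamma(z)),\qquad\Gamma(z)=\sum_{g\sim h:\ z_g=0,\ z_h=1}\gamma_{gh}. \tag{5}$$

Let $s_v$ be a state maximizing $G_{v|s}(R_v)$, and let $M_v$ be the maximum. Define $\theta_v\in[0,\infty]$ by $G_{v|1-s_v}(R_v)=M_v\exp(-\theta_v)$. With $M=\prod_vM_v$, we get

$$P(\{Z=z\}\cap R)\asymp M\exp(-K_\theta(z)),\qquad K_\theta(z)=\Gamma(z)+\sum_{v:\ z_{pa(v)}\ne s_v}\theta_v. \tag{6}$$

Form a network on the latent nodes, a source and a sink. Give the arc $g\to h$ capacity $\gamma_{gh}$. For each leaf $v$, add an arc of capacity $\theta_v$, from the source to $pa(v)$ if $s_v=0$, and from $pa(v)$ to the sink if $s_v=1$. Then $K_\theta(z)$ is the capacity of the cut with $\{h:z_h=0\}$ on the source side. Therefore

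$$P(R)\asymp M\exp(-\Lambda),\qquad\Lambda=\min_zK_\theta(z)<\infty. \tag{7}$$

By the max-flow min-cut theorem, there is a flow of value $\Lambda$. Let $y_v\le\min\{\theta_v,\Lambda\}$ be its amount on the arc of leaf $v$. The flow stays feasible when each $\theta_v$ is lowered to $y_v$. It then saturates all source arcs and all sink arcs, so

$$K_y(z)\ge\Lambda\ \text{ for all }z,\qquad K_y(\mathbf 0)=K_y(\mathbf 1)=\Lambda. \tag{8}$$

The next lemma uses this flow to choose the window.

**Lemma 2** *Assume (A1) and (A3). Let $e$ separate $q$, let $\mathbf U$ contain the leaves of $q$, and let $R$ be a rectangle on $\mathbf U$ with $P(R)>0$. There is a window with the given sets $R_v$ such that*

$$\sqrt{Pw}\;\Delta_q(P^w)\ge c\sqrt{J(R)} .$$

*Each $\lambda_v$ is a power of two with $cP(R)\le\lambda_v\le2M_v$. The constant depends only on $|\mathbf U|$ and $\kappa$. In a mixed model, the sets $B_v$ can be taken to be intervals.*

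**Proof** In the subtree spanned by $\mathbf U$, retain the leaves, their parents, the branching nodes and the ends of $e$. Marginalize over all other nodes. The result is a latent tree model with at most $2|\mathbf U|$ latent nodes. It satisfies (A1) and (A3) and still has the edge $e$. We work in this model.

*Step 1: the weights.* Let $\lambda_v$ be the smallest power of two that is at least $M_v\exp(-y_v)$. Then $\lambda_v\le\min\{1,2M_v\}$, and $\lambda_v\ge M\exp(-\Lambda)\ge cP(R)$. Since $y_v\le\theta_v$,

$$G_{v|s_v}w_v\asymp M_v,\qquad G_{v|1-s_v}w_v\asymp M_v\exp(-y_v).$$

Thus $\mathrm E[w1_{\{Z=z\}}]\asymp M\exp(-K_y(z))$. By (7) and (8),

$$Pw\asymp P(R),\qquad P^w(Z=\mathbf 0)\ge c,\qquad P^w(Z=\mathbf 1)\ge c. \tag{9}$$

*Step 2: the latent correlations.* Let $p_{st}$ and $\tilde p_{st}$ be the joint probabilities of two adjacent latent variables under $P$ and $P^w$. The product of their standard deviations under $P$ is at least $p_{00}p_{11}$. So (A1) gives

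$$p_{00}p_{11}-p_{01}p_{10}\ge\kappa\,p_{00}p_{11}.$$

The weight is a product over the two sides of the edge. Hence $(\tilde p_{st})$ is obtained from $(p_{st})$ by positive row and column scalings, which preserve this inequality. By (9), every latent variance and every edge correlation under $P^w$ is at least $c$.

*Step 3: the scores.* Put $t_z=\lambda_v/G_{v|z}w_v$. Under $P^w$, the mean of $Y_v$ given $Z_{pa(v)}=z$ is $t_zG_{v|z}(B_v)$. We have $t_{1-s_v}\ge1/2$, because $G_{v|1-s_v}(R_v)\le\lambda_v$.

If $|t_0-t_1|\ge\kappa/4$, take $B_v=\mathbb R$. Otherwise take a set with $|G_{v|0}(B_v)-G_{v|1}(B_v)|\ge\kappa$. The conditional means then differ by at least $\kappa/2-|t_0-t_1|$. In both cases they differ by at least $\kappa/4$. For binary or Gaussian laws, total variation is attained on an interval, so $B_v$ can be an interval.

*Step 4: the quartet.* Steps 2 and 3 and formula (4) give $|C_{aa'}C_{bb'}|\ge c$. Now use Lemma 1(ii), the first inequality of (1) under $P^w$, and $w\ge1_R$:

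$$\Delta_q(P^w)\ge c(1-\tilde\rho_e)\ge cP^w(F_e)\ge c\,P(F_e\cap R)/Pw .$$

The claim follows from $Pw\asymp P(R)$. ■

**Proof of Theorem 1** Write $A(P,Q)=\int\sqrt{dP\,dQ}$. Recall that $H^2=2(1-A)$, that $\mathrm{TV}^2\le1-A^2$, and that $A$ is multiplicative over products.

Let $\pi=P(F_e\mid X)$. The density of $P^e$ with respect to $P$ on the leaves is $(1-\pi)/(1-p_e)$. By (1), $1-p_e\ge\kappa$. Therefore

$$1-A(P,P^e)^2=\frac{\mathrm{Var}\sqrt{1-\pi}}{1-p_e}\le\frac{\mathrm E(1-\sqrt{1-\pi})^2}{\kappa}\le\frac{I_e}{\kappa}.$$

Both upper bounds follow, using $1-A^{2n}\le n(1-A^2)$ for the second.

Now let $Q\in\mathcal N_e$. Some quartet $q$ separated by $e$ is not displayed by the tree of $Q$. Partition each coordinate line into finitely many intervals. For each product cell $R$ with $P(R)>0$, take the weight $w=w_R$ of Lemma 2 with $\mathbf U=\mathbf V$. Then

$$\begin{aligned}\int w\,(\sqrt{dP}-\sqrt{dQ})^2&=Pw+Qw-2\sqrt{Pw\,Qw}\;A(P^w,Q^w)\\&\ge Pw\,\big(1-A(P^w,Q^w)^2\big)\\&\ge Pw\cdot\mathrm{TV}(P^w,Q^w)^2\;\ge\;cJ(R).\end{aligned}$$

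The last step uses $3\,\mathrm{TV}(P^w,Q^w)\ge\Delta_q(P^w)$, which follows from Lemma 1(i) and (iii).

These weights have bounded overlap, however fine the partition is. Indeed, $\lambda_v\le2M_v$ gives

$$\sum_Rw_R\le\prod_{v}\sum_{R_v}\big(1_{R_v}(X_v)+2G_{v|0}(R_v)+2G_{v|1}(R_v)\big)=5^m .$$

Summing over the cells yields $5^mH^2(P,Q)\ge c\sum_RJ(R)$. The last sum is the second moment of the conditional probability of $F_e$ given the cell. Along nested partitions generating the Borel sets, it tends to $I_e$ by martingale convergence. ■

## Appendix B. Proof of Theorem 2

We first show that one box captures $I_e(\mathbf U)$ up to a logarithmic factor.

**Lemma 3** *In a mixed model, let $|\mathbf U|\le k$, and let $L\ge1$ be an integer. Some box $R$ on $\mathbf U$ satisfies $I_e(\mathbf U)\le C_k\big(L^kJ(R)+\exp(-L)\big)$.*

**Proof** For a Gaussian leaf, $\log(dG_{v|1}/dG_{v|0})$ is a polynomial of degree at most two. Cut the line into at most $CL$ intervals such that on each of them this polynomial exceeds $L$, is below $-L$, or varies by at most $1$. For a binary leaf, use two intervals separating $0$ from $1$. This gives at most $(CL)^k$ product cells.

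Let $\mathcal D$ be the event that some Gaussian leaf in $\mathbf U$ falls in an interval of the first kind with its parent in state $0$, or of the second kind with its parent in state $1$. Then $P(\mathcal D)\le k\exp(-L)$.

Within a cell $R$, the event $\mathcal D^c$ fixes the parent states of all leaves in intervals of these two kinds. The likelihood ratio of any two remaining latent configurations varies over $R$ by a factor at most $\exp(k)$. So the same is true of $P(F_e\mid X_{\mathbf U},\mathcal D^c)$. Conditioning additionally on $1_{\mathcal D}$ and applying Jensen's inequality gives

$$I_e(\mathbf U)\le P(\mathcal D)+\exp(2k)\sum_R\frac{P(F_e\cap R\cap\mathcal D^c)^2}{P(R\cap\mathcal D^c)} .$$

A term of the sum is at most $2J(R)$ if $P(R\cap\mathcal D^c)\ge P(R)/2$. Otherwise it is at most $P(R\cap\mathcal D)$. Choose the cell with the largest $J(R)$. ■

We also use the relative deviation bounds of Vapnik and Chervonenkis. The following statement combines the two parts of Theorem 5.1 in Boucheron et al. (2005).

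**Proposition 1** *Suppose that a class of sets picks out at most $S$ subsets from any $2n$ points. With probability at least $1-\eta$, every set $R$ in the class satisfies*

$$|P_n(R)-P(R)|\le2\sqrt{\max\{P_n(R),P(R)\}\,\frac{\log S+\log(8/\eta)}{n}} .$$

**Proof of Theorem 2** For boxes restricting at most $j$ coordinates, $S\le(m(2n+1)^2)^j$. Work on the event of Proposition 1. All these boxes then satisfy

$$\big|\sqrt{P_n(R)}-\sqrt{P(R)}\big|\le2^{-j/2}\varepsilon .$$

Take any window of the algorithm, and let $\varphi$ be one of $w$, $wY_u$ or $wY_uY_v$ with $u\ne v$. Then $\varphi$ is a sum of at most $2^j$ box indicators with coefficients in $[0,1]$. The Euclidean triangle inequality gives $|\sqrt{P_n\varphi}-\sqrt{P\varphi}|\le\varepsilon$. Since $0\le\varphi\le w$,

$$\left|\sqrt{\frac{P_n\varphi}{P_nw}}-\sqrt{\frac{P\varphi}{Pw}}\right|\le\frac{2\varepsilon}{\sqrt{P_nw}} .$$

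The two ratios therefore differ by at most $4\varepsilon/\sqrt{P_nw}$. By Lemma 1(iii),

$$\sqrt{P_nw}\;\big|\Delta_q(P_n^w)-\Delta_q(P^w)\big|\le12\varepsilon. \tag{10}$$

Every accepted quartet thus has $\Delta_q(P^w)>0$ for some window, and is displayed by $T$ by Lemma 1(i). So no conflict occurs in step 3, and every returned split is true.

Suppose that $e$ satisfies (2). Lemma 3 with $L=\lceil\log n\rceil$ gives a box on at most $k$ leaves with

$$J(R)\ge C'\log(mn/\eta)/n .$$

Here $C'$ can be made arbitrarily large by increasing $C$. Let $q$ be any quartet separated by $e$. Add its missing leaves to $\mathbf U$, with $R_v=\mathbb R$, and apply Lemma 2. For large $C'$, the resulting window has

$$\lambda_v\ge cP(R)\ge cJ(R)\ge1/n,\qquad\sqrt{Pw}\;\Delta_q(P^w)>25\varepsilon .$$

The algorithm therefore examines this window. By (10), $\sqrt{P_nw}\ge\sqrt{Pw}-\varepsilon$ and $\Delta_q\le1$, we have

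$$\sqrt{P_nw}\;\Delta_q(P_n^w)\ge\sqrt{Pw}\;\Delta_q(P^w)-13\varepsilon>12\varepsilon .$$

All quartets separated by $e$ are accepted, so its split is returned. ■

## Appendix C. Proof of Theorem 3

**Proof** Put $t=\log(1/f)$. Both arcs of an internal edge $e'$ have capacity $(\ell_{e'}+o(1))t$.

*Lower bound on $I_e(\mathbf U)$.* Take an optimal $e$-flow. Let $|y|$ be its total amount and $y_v$ the amount starting or ending at $v$. Put $\mathbf U=\{v:y_v>0\}$ and $\Omega=\sum_{v\in\mathbf U}\omega_vy_v$. For $v\in\mathbf U\cap\mathbf V_s$, take

$$R_v=\Big(\sqrt{2\sigma^2_{v|s}\,\omega_vy_vt},\ \infty\Big).$$

The Gaussian tail estimate and the identity $\omega_v\sigma^2_{v|s}/\sigma^2_{v|1-s}=1+\omega_v$ give

$$G_{v|s}(R_v)=f^{\omega_vy_v+o(1)},\qquad G_{v|1-s}(R_v)=f^{\omega_vy_v+y_v+o(1)} .$$

Fix a configuration $z$ and a flow path from $u$ to $v$. Either $z_{pa(u)}=1$, or $z_{pa(v)}=0$, or $z$ changes along an edge of the path. Charge $y_{uv}$ to such a leaf or edge. A leaf $v$ receives at most $y_v$, and an edge $e'$ receives at most $\ell_{e'}$. By (5), summed over $z$,

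$$P(R)\le f^{\Omega+|y|+o(1)} .$$

The configuration equal to $0$ on the sending side of $e$ and $1$ on the other side gives $P(F_e\cap R)\ge f^{\Omega+\ell_e+o(1)}$. By the Cauchy–Schwarz inequality,

$$I_e\ge I_e(\mathbf U)\ge J(R)\ge f^{2\ell_e+\Omega-|y|+o(1)}=f^{\alpha_e+o(1)} .$$

*Upper bound on $I_e$.* Fix $\delta\in(0,1)$. Take $f$ so small that the capacities of every internal edge $e'$ are within $\delta t$ of $\ell_{e'}t$. Let $R$ be any box on $\mathbf V$ with $P(R)>0$, and use its network from Appendix A. Constants below may depend on $\delta$, but not on $R$ or $f$.

Set $\omega'_v=(1-\delta)\omega_v$ if $v\in\mathbf V_{s_v}$, and $\omega'_v=1$ otherwise. With $s=s_v$, Jensen's inequality gives

$$M_v\exp(\omega'_v\theta_v)\le\int\Big(\frac{dG_{v|s}}{dG_{v|1-s}}\Big)^{1+\omega'_v}dG_{v|1-s}\le C .$$

The integral is finite for a binary leaf. For a Gaussian leaf it is finite because $\omega'_v(\sigma^2_{v|s}-\sigma^2_{v|1-s})<\sigma^2_{v|1-s}$.

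Cancel opposite flows on each edge of a maximum flow, and decompose it into leaf-to-leaf paths with amounts $y_{uv}$. Write $\sum^e$ for a sum over the paths through $e$, which all have the same direction, and put $y_e=\sum^ey_{uv}$. Since $y_v\le\theta_v$,

$$M\le C\exp\Big(-\sum\nolimits^e(\omega'_u+\omega'_v)y_{uv}\Big). \tag{11}$$

The paths avoiding $e$ carry $\Lambda-y_e$ and cross every cut outside $e$. So every $z$ that changes on $e$ has $K_\theta(z)\ge\Lambda-y_e+(\ell_e-\delta)t$. By (6), (7), $\Lambda\ge y_e$ and (11),

$$\begin{aligned}J(R)&\le CM\exp\big(2y_e-\Lambda-2(\ell_e-\delta)t\big)\\&\le C\exp\Big(\sum\nolimits^e(1-\omega'_u-\omega'_v)y_{uv}-2(\ell_e-\delta)t\Big).\end{aligned}$$

Paths with $u\notin\mathbf V_0$ or $v\notin\mathbf V_1$ contribute nonpositive terms and may be dropped. The remaining amounts, divided by $t$, form an $e$-flow for the capacities $\ell_{e'}+\delta$.

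Let $\beta(\delta)$ be the maximum in (3) with these capacities and with costs $(1-\delta)\omega_v$. We have shown that $J(R)\le Cf^{2\ell_e-2\delta-\beta(\delta)}$ for all boxes. The feasible flows are bounded, and their limit points as $\delta\to0$ are $e$-flows. Hence $\limsup_{\delta\to0}\beta(\delta)\le\beta(0)$, and $\sup_RJ(R)\le f^{\alpha_e+o(1)}$.

Finally apply Lemma 3 with $\mathbf U=\mathbf V$ and $L=\lceil(2\ell_e+1)t\rceil$. Since $\alpha_e\le2\ell_e$, it gives $I_e\le f^{\alpha_e+o(1)}$. ■

## Appendix D. Proof of Theorem 4

**Proof** Write an observation as $x=(b,\xi)$, where $b\in\mathcal B$ is its binary part and $\xi$ its Gaussian part. Let $\psi(\xi)\in\mathbb R^N$ list the monomials in $\xi$ of degrees $1,\dots,D$. With $\mathbf u_b$ the unit vector indexed by $b$, put

$$\Psi(x)=\big(\mathbf u_b,\ \mathbf u_b\otimes\psi(\xi)\big).$$

The vector $S_n$ is a function of $\Sigma_n=\sum_{i=1}^n\Psi(X^{(i)})$, so it suffices to treat $\Sigma_n$. Let $G=\bigotimes_vG_{v|0}$. Both $P$ and $P^e$ dominate $cG$, because $P(Z=\mathbf 0)\ge c$.

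*Step 1: a block of bounded size.* The partial derivatives of $\psi$, taken at all points, span $\mathbb R^N$. Otherwise a nontrivial combination of nonconstant monomials would be constant. So $(\xi_1,\dots,\xi_N)\mapsto\sum_i\psi(\xi_i)$ has a surjective differential somewhere. By the inverse function theorem, the law of this sum under $G$ dominates a positive multiple of Lebesgue measure on a ball.

Let $n_0=N|\mathcal B|+1$, and let $\nu$ be the law of $\Sigma_{n_0}$ under $G$. Restrict to the event that the first $n_0-1$ observations show each binary pattern $N$ times in a fixed order, and that the last has $\xi$ near zero. This shows that

$$\nu\ge c\sum_{b\in\mathcal B}\delta_{N\mathbf 1+\mathbf u_b}\otimes\mathrm{Leb}|_O$$

for some ball $O$. If there are no Gaussian leaves, the second factor is omitted.

Call a shift $s$ *elementary* if it is $(\mathbf u_b-\mathbf u_{b'},0)$, or $(0,\zeta)$ with $|\zeta|$ at most the radius of $O$. For every such $s$, the common part $\nu_s=\nu\wedge(\nu*\delta_{-s})$ has mass at least $c$. Also $\nu\ge\nu_s*\frac12(\delta_0+\delta_s)$.

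*Step 2: smoothing.* We use the argument behind the Mineka coupling (Lindvall, 1992). Let $\Sigma$ be the sum of $\Psi$ over $n-1$ independent observations, each with law $P$ or $P^e$. Divide them into blocks of size $n_0$. The law of each block sum dominates $c\,\nu_s*\frac12(\delta_0+\delta_s)$.

Hence $\Sigma$ has the law of $\Sigma'+sW$. Here $K$ is binomial with $\lfloor(n-1)/n_0\rfloor$ trials and success probability at least $c$, and given $(K,\Sigma')$ the variable $W$ is $\mathrm{Bin}(K,1/2)$. The total variation distance between this binomial law and its unit shift is its largest atom, which is at most $(K+1)^{-1/2}$. Therefore

$$\mathrm{TV}(\Sigma,\Sigma+s)\le\mathrm E(K+1)^{-1/2}\le C/\sqrt n .$$

Any difference $\Psi(x)-\Psi(x')$ is a sum of at most $C(1+|\Psi(x)|+|\Psi(x')|)$ elementary shifts. Thus

$$\mathrm{TV}\big(\Sigma+\Psi(x),\,\Sigma+\Psi(x')\big)\le C\big(1+|\Psi(x)|+|\Psi(x')|\big)/\sqrt n. \tag{12}$$

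*Step 3: replacement.* We have $P=(1-p_e)P^e+p_eP(\,\cdot\mid F_e)$. Both components are mixtures of finitely many fixed product laws, so $|\Psi|$ has bounded mean under each. By (12), replacing the law $P$ of one observation by $P^e$ changes the law of $\Sigma_n$ by at most $Cp_e/\sqrt n$ in total variation. Doing this for all $n$ observations gives the bound $C\sqrt n\,p_e\le C\sqrt n\,d_e$. ■
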